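# On the Exact Asymptotic Minimax Kullback–Leibler Risk for Lipschitz Poisson Signals That Nearly Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Poisson counts are observed at $n$ equally spaced points of a circle. Their mean function is Lipschitz with constant $D$ and is bounded below by a floor $\epsilon$. This article asks how the floor affects the attainable accuracy under the Kullback–Leibler (KL) discrepancy whose first argument is the estimate. If $0<\epsilon\le1/n$ and $\log\log(1/\epsilon)=o(n)$, the minimax risk is asymptotic to $\sqrt{D\log\log(1/\epsilon)/n}$. If $\epsilon=0$, it tends to $1/e$. Both statements are cases of one formula, proved on the $d$–dimensional torus for Hölder exponents $\beta\le1$ and all floors $\epsilon=o(n^{-\beta/(\beta+d)})$. An explicit thresholded smoother, depending on $\beta$, $D$ and $\epsilon$, attains it. In the same setting, nonnegative kernel smoothers pay a power of $\log(1/\epsilon)$ when $\epsilon\le1/n$, even with an oracle bandwidth, and no estimator attains the optimal rate for all floors at once. For every $\beta>0$ and $0<\epsilon\le1/n$, the minimax risk is determined up to a constant factor.

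*Key words and phrases:* exact minimax constant; kernel smoothing; Poisson counts; reverse Kullback–Leibler discrepancy; thresholding.

*AMS classification:* Primary 62G08, secondary 62C20, 62G20.

## 1 Introduction

Consider $n=m^d$ independent counts on a regular grid of the torus $\mathbb R^d/\mathbb Z^d$:

$$y_j\sim\mathrm{Poisson}(f_j),\qquad f_j=f(x_j),\qquad x_j=j/m,\qquad j\in\mathbb Z_m^d. \tag{1}$$

For $d=1$, Hannig & Lee (2006) proposed judging an estimate $\hat f\ge0$ by

$$\Delta_{\rm KL}(\hat f,f)=\frac1n\sum_j\kappa(\hat f_j,f_j),\qquad \kappa(a,b)=b-a+a\log\frac ab, \tag{2}$$

and they built a bandwidth selector aimed at this discrepancy. One of their reasons for this order of the arguments is that an estimate of zero costs only $\kappa(0,f_j)=f_j$. In exchange, a positive estimate of a zero signal has infinite cost. Their theory for (2) assumes that $f$ is Lipschitz and bounded away from zero, and two of their three test functions are clipped from below at $\epsilon=5\times10^{-6}$.

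Our question is how much this floor matters. For $0<\beta\le1$, let $\mathcal F(\epsilon)$ be the set of functions $f\ge\epsilon$ with $|f(x)-f(x')|\le D|x-x'|^\beta$, where $|\cdot|$ is Euclidean distance on the torus. For $\beta>1$, impose the same condition, with exponent $\beta-\lceil\beta\rceil+1$, on the partial derivatives of order $\lceil\beta\rceil-1$. No upper bound on $f$ is assumed. Define

$$R_n(\hat f,\epsilon)=\sup_{f\in\mathcal F(\epsilon)}E\,\Delta_{\rm KL}(\hat f,f),\qquad R_n(\epsilon)=\inf_{\hat f}R_n(\hat f,\epsilon), \tag{3}$$

with the infimum over all estimators.

The form of (2) suggests that the floor should enter through $\log(1/\epsilon)$. We show that this is so for kernel smoothers, but that the true cost is an iterated logarithm. In the setting $d=\beta=1$ of Hannig & Lee, if $0<\epsilon\le1/n$ and $\log\log(1/\epsilon)=o(n)$, then

$$R_n(\epsilon)\sim\sqrt{\frac{D\log\log(1/\epsilon)}{n}}. \tag{4}$$

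Without a floor, $R_n(0)\to1/e$. Theorem 1 gives the whole transition between these two regimes.

The tendency of (2) to push an approximation to zero wherever its target is small is well known in approximate inference (Minka 2005). Deledalle (2017) studies risk estimation for both directions of the KL loss in exponential families, and Hall (1987) analyzes kernel density estimators under the direction opposite to (2). The special role of the level $n^{-\beta/(\beta+d)}$ for small densities appears in Birgé (1986) for Hellinger loss, in Patschkowski & Rohde (2016) for pointwise loss, and in Ray & Schmidt-Hieber (2019) for asymptotic equivalence. Patschkowski & Rohde also set an estimator to zero below this level, up to a logarithmic factor. Obtaining an exact constant from an extremal Hölder function and a matching kernel is an idea of Korostelev (1993) and Donoho (1994), who treat sup–norm loss. We are not aware of published work that determines the dependence of (3) on a vanishing floor.

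Section 2 states the results and Section 3 discusses their limits. The appendices contain the proofs.

## 2 Theoretical Results

The parameters $d$, $\beta$ and $D$ are fixed, $\epsilon$ may depend on $n$, and limits are taken as $n\to\infty$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$. Put

$$q=d/\beta,\qquad s=n^{-1/(1+q)},\qquad L=\log(s/\epsilon),\qquad \ell=\log L. \tag{5}$$

We always assume $\epsilon=o(s)$, so that $\ell\to\infty$. If $0<\epsilon\le1/n$, then $L\asymp\log(1/\epsilon)$ and $\ell\sim\log\log(1/\epsilon)$.

### 2.1 The Exact Minimax Risk

Let $\beta\le1$. We begin with the informal reasoning behind the result. Reporting a positive value at a point where $f=\epsilon$ is about $L$ times as costly as missing a signal of that size. Such an error can therefore be allowed only with probability about $e^{-\ell}$. The cheapest way for a constant signal $u$ to reach zero at the origin is to follow $\min(u,D|x|^\beta)$. The information available for detecting this dip is about $n\Psi(u)$, where

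$$\Psi(u)=\int\kappa\{u,\min(u,D|x|^\beta)\}\,dx. \tag{6}$$

Define $\tau$ and $t$ by

$$n\Psi(\tau)=\ell,\qquad t=\min(\tau,1). \tag{7}$$

At levels $u<\tau$, a dip at $x_j$ cannot be safely excluded unless $y_j>0$. The estimate must then be nearly zero whenever $y_j=0$, at an expected cost of $ue^{-u}$. The worst such level is $u=t$.

To define an estimator, let $z_i=s+D|x_i|^\beta$ and let $\theta>s$ be the unique solution of

$$\Psi_n(\theta):=\sum_i\kappa\{\theta,\min(\theta,z_i)\}=\ell+2\log\ell. \tag{8}$$

Put $W=\{i:z_i\le2s\}$, $k_i=\max\{\log(\theta/z_i),0\}$ and $w_i=k_i/\sum_lk_l$. We use two smoothers,

$$\tilde f_j=\frac1{|W|}\sum_{i\in W}y_{j+i},\qquad \bar f_j=\sum_iw_iy_{j+i}. \tag{9}$$

The first is a narrow moving average. The second has a wider, logarithmic kernel and is used only to decide whether the first should be reported:

$$f_j^*=\tilde f_j\,I\{y_j>0\ \text{ or }\ \bar f_j>\theta\}. \tag{10}$$

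For $\epsilon=0$ set $t=1$ and $f_j^*=\tilde f_jI\{y_j>0\}$.

**Theorem 1.** *Suppose that $0<\beta\le1$ and $0\le\epsilon=o(s)$. Then*

$$R_n(f^*,\epsilon)\le\{1+o(1)\}\,te^{-t} \tag{11}$$

*and*

$$R_n(\epsilon)\ge\{1-o(1)\}\,te^{-t}. \tag{12}$$

*In particular $R_n(0)\to1/e$. If $\epsilon>0$ and $\ell=o(n)$, then*

$$R_n(\epsilon)\sim\left\{\frac{q(q+1)D^q}{v_d}\,\frac{\ell}{n}\right\}^{1/(1+q)}, \tag{13}$$

*where $v_d$ is the volume of the unit ball of $\mathbb R^d$.*

The proof is in Appendices B and C. For Lipschitz curves, (13) gives (4). If also $D\ge2$, then $t=\min(1,\sqrt{D\ell/n})$ in all regimes. For Lipschitz images, (13) reads $\{6D^2\ell/(\pi n)\}^{1/3}$.

**Remark 1.** Replacing $f_j^*$ by $\max(f_j^*,\epsilon)$ cannot increase the loss. The theorem is thus unchanged if estimates are required to respect the floor.

### 2.2 An Unknown Floor

Only rough knowledge of $\epsilon$ is needed. For example, $f^*$ tuned to the floor $n^{-\log\log n}$ attains (13) for every floor $n^{-a}$ with fixed $a>\beta/(\beta+d)$, because all these floors have $\ell\sim\log\log n$. Some knowledge is nevertheless necessary.

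**Theorem 2.** *Suppose that $0<\beta\le1$ and $0<\epsilon\le\epsilon'=o(1/n)$, and compute $L$ and $t$ from $\epsilon$. Any sequence of estimators with $R_n(\hat f,\epsilon)\le tL^{o(1)}$ satisfies*

$$R_n(\hat f,\epsilon')\ge\{1-o(1)\}\,te^{-t}.$$

An estimator that is protected against a low floor therefore pays the full price even when the true floor is higher. For Lipschitz curves, the floors $n^{-2}$ and $e^{-n}$ have minimax rates $\sqrt{\log\log n/n}$ and $\sqrt{\log n/n}$, and no estimator attains both. The proof is in Appendix C.

### 2.3 Higher Smoothness

The iterated logarithm persists at every smoothness.

**Theorem 3.** *Suppose that $\beta>0$ and $0<\epsilon\le1/n$. Then*

$$R_n(\epsilon)\asymp\min\left[1,\left\{\frac{\log\log(1/\epsilon)}n\right\}^{\beta/(\beta+d)}\right]. \tag{14}$$

*In particular, $R_n(\epsilon)\to0$ if and only if $\log\log(1/\epsilon)=o(n)$.*

No flatness of $f$ near its small values is assumed. The estimator, constructed in Appendix D, is based on the lower envelope of a Hellinger confidence set of local polynomials.

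### 2.4 Comparison with Kernel Smoothers

Let $K:[0,\infty)\to[0,\infty)$ be nonincreasing, with $K(1/2)>0$ and $K=0$ on $(1,\infty)$. The usual smoother is

$$\hat f_{h,j}=\sum_iK(|x_i|/h)\,y_{j+i}\Big/\sum_iK(|x_i|/h).$$

**Theorem 4.** *Suppose that $0<\beta\le1$ and $0<\epsilon=o(s)$. Then*

$$\sup_{f\in\mathcal F(\epsilon)}E\inf_{h>0}\Delta_{\rm KL}(\hat f_h,f)\ \asymp\ \inf_{h>0}R_n(\hat f_h,\epsilon)\ \asymp\ \min\{1,\,sL^{d/(\beta+d)}\}. \tag{15}$$

The bandwidth on the left may depend on both the data and $f$, so the lower bound applies to every bandwidth selector. For Lipschitz curves with $\epsilon=e^{-n}$, the maximum risk of the oracle kernel smoother stays away from zero, whereas that of $f^*$ is asymptotic to $\sqrt{D\log n/n}$. The proof is in Appendix E.

### 2.5 Computational Issues

Equation (8) is a monotone scalar equation that does not involve the data. Once it is solved, $f^*$ requires two circular convolutions, or $O(n\log n)$ operations. The estimator used for Theorem 3 is a theoretical device and is not intended for computation.

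## 3 Concluding Remarks

Under (2), the worst–case cost of a nearly vanishing signal comes from deciding where a positive value can safely be reported. For $\beta\le1$, one threshold on a logarithmic kernel makes this decision optimally to first order. No choice of a global bandwidth can replace it.

We have not determined the exact constant for $\beta>1$, nor studied adaptation to $\beta$ and $D$. The results are asymptotic in $\ell$, which grows very slowly, and we make no claim about finite–sample performance at moderate floors.

## A Preliminary Facts

In the proofs $n$ is large. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\epsilon$ or $f$. We use three elementary relations:

$$\kappa(a,b)\le(a-b)^2/b, \tag{16}$$

$$\kappa(a,b)\le\kappa(a,b')+a\log(b'/b)\qquad(0<b\le b'), \tag{17}$$

$$\kappa\{u,\min(u,z)\}=\int_0^u\Big(\frac uv-1\Big)I\{z\le v\}\,dv. \tag{18}$$

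Let $N(\rho)=\#\{i:|x_i|\le\rho\}$. Comparison of grid points with grid cells gives

$$cn\min(\rho,1)^d\le N(\rho)\le1+Cn\rho^d, \tag{19}$$

and also $N(\rho)\sim n\,\mathrm{vol}\{|x|\le\rho\}$ uniformly as $m\rho\to\infty$.

Let $G(v)=\mathrm{vol}\{D|x|^\beta\le v\}$. Then $G(v)\asymp\min(v,1)^q$, and $G(\lambda v)\le\lambda^qG(v)$ for $\lambda\ge1$. By (18),

$$\Psi(u)=\int_0^u\Big(\frac uv-1\Big)G(v)\,dv. \tag{20}$$

Thus $\Psi$ is convex and strictly increasing, with $\Psi(0)=0$. Moreover $\Psi(u)\ge cu\min(u,1)^q$ for all $u$, and $\Psi(u)\asymp u^{1+q}$ for $u\le1$. Consequently

$$t\asymp\min\{1,s\ell^{1/(1+q)}\},\qquad s=o(t). \tag{21}$$

For $u\le D2^{-\beta}$ we have $G(u)=v_d(u/D)^q$, and hence $\Psi(u)=v_dD^{-q}u^{1+q}/\{q(q+1)\}$. Therefore (13) follows from (11) and (12).

## B Proof of the Upper Bound in Theorem 1

Assume $\epsilon>0$ until the last paragraph.

*The threshold.* We first show that $\Psi_n(u)\sim n\Psi(u)$ whenever $u/s\to\infty$. By (18),

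$$\Psi_n(u)=\int_s^u\Big(\frac uv-1\Big)\#\{i:z_i\le v\}\,dv.$$

Fix $M\ge2$. The range $v\le Ms$ contributes $O(nus^q)=o\{n\Psi(u)\}$ both to this integral and to $n\Psi(u)$. Uniformly for $v\ge Ms$, the ratio $\#\{i:z_i\le v\}/\{nG(v)\}$ lies between $(1-1/M)^q-o(1)$ and $1+o(1)$. Letting $M\to\infty$ proves the claim.

Apply it at $u=(1\pm\delta)\tau$ and use the convexity of $\Psi$. This gives $\theta\sim\tau$. Since $\tau\le C\ell/n$ when $\tau>1$, it also gives $\theta/\ell^2=o(t)$. Note finally that $2s\le\theta$, and that $|W|\ge cns^q=c/s$.

*Points with $f_j\le s$.* Here $f_{j+i}\le z_i$ for all $i$. Let $T=\sum_ik_i(y_{j+i}-\theta)$. Then

$$Ee^T=\exp\sum_i\{f_{j+i}(e^{k_i}-1)-\theta k_i\}\le e^{-\Psi_n(\theta)}=\frac1{L\ell^2}.$$

For $i\in W$ we have $E(y_{j+i}e^T)=f_{j+i}e^{k_i}Ee^T\le\theta Ee^T$. Also $E(\tilde f_jy_j)=f_j(E\tilde f_j+1/|W|)\le Csf_j$. The indicator in (10) is at most $y_j+e^T$, so

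$$Ef_j^*\le Csf_j+\theta/(L\ell^2).$$

By (16), $E\kappa(f_j^*,s)\le s+E(\tilde f_j-s)^2/s\le Cs$. Now use (17) with $b'=s$, together with $\log(s/f_j)\le L$ and $f_j\log(s/f_j)\le s$. This yields

$$E\kappa(f_j^*,f_j)\le Cs+\theta/\ell^2=o(t). \tag{22}$$

*Points with $f_j>s$.* The bias of $\tilde f_j$ is at most $s$ in absolute value, and its variance is at most $2f_j/|W|$. By (16), $E\kappa(\tilde f_j,f_j)\le Cs$. Hence

$$E\kappa(f_j^*,f_j)\le Cs+M_j,\qquad M_j:=f_j\Pr(y_j=0,\ \bar f_j\le\theta). \tag{23}$$

*Proof of (11).* By (21)–(23), it remains to bound $n^{-1}\sum_jM_j$. Always $M_j\le f_je^{-f_j}\le1/e$, which settles the case $\tau\ge1$.

Suppose $t=\tau<1$. Fix $\delta\in(0,1)$, and put $\mu_j=E\bar f_j$, $u=(1+\delta)\theta$ and $S=\{j:\mu_j\le u\}$. Since $w_i>0$ implies $D|x_i|^\beta<\theta$, we have $|\mu_j-f_j|\le\theta$.

For $j\notin S$ we have $f_j\le2\mu_j$, $\mu_j-\theta\ge\delta\mu_j/2$ and $\operatorname{var}\bar f_j\le w_0\mu_j$. Chebyshev's inequality gives $M_j\le8w_0/\delta^2$. Furthermore $\theta\sum_ik_i\ge\Psi_n(\theta)\ge\ell$, and $k_0=\log(\theta/s)=O(\log\ell)$ by (21). Thus $w_0=o(t)$, and these points are negligible.

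For the points of $S$, the identity $\sum_j\mu_j=\sum_jf_j$ gives

$$\sum_{j\in S}f_j=\sum_{j\in S}\mu_j+\sum_{j\notin S}(\mu_j-f_j)\le u|S|+\theta(n-|S|)\le nu. \tag{24}$$

In other words, no signal has more mass in $S$ than the constant signal $u$ does.

The function $a\mapsto ae^{-a}-(1-t)e^{-t}a$ increases on $[0,t]$ and decreases afterwards. Hence $ae^{-a}\le e^{-t}\{t^2+(1-t)a\}$ for all $a\ge0$. With (24) and $\theta\sim t$, we obtain

$$\frac1n\sum_{j\in S}M_j\le e^{-t}\{t^2+(1-t)u\}\le\{1+\delta+o(1)\}\,te^{-t}.$$

All the bounds are uniform in $f$, and $\delta$ is arbitrary. This proves (11).

If $\epsilon=0$, a point with $f_j=0$ has $f_j^*=0$ almost surely and contributes nothing. At the other points, (22) holds without the term $\theta/\ell^2$, and (23) holds with $M_j=f_je^{-f_j}$. The risk is therefore at most $1/e+Cs$. ∎

## C Proofs of the Lower Bounds in Theorems 1 and 2

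We start with a lemma that is valid for every $\beta>0$. Let $0<\epsilon<u\le1$ and $0<\rho<b$. Call a function $g$ with values in $[\epsilon,u]$ a *dip* if it has the following two properties.

1. It equals $\epsilon$ on $\{|x|\le\rho\}$ and $u$ on $\{|x|\ge b\}$.
2. For every set $Z$ of grid points that are pairwise more than $2b$ apart, the function $f^Z=u-\sum_{z\in Z}\{u-g(\cdot-x_z)\}$ belongs to $\mathcal F(\epsilon)$.

Write $g_i=g(x_i)$. For independent Poisson$(u)$ variables $Y_i$ and $\lambda>0$, put

$$p=\Pr\Big[\sum_i\{Y_i\log(u/g_i)-u+g_i\}\le\lambda\Big]. \tag{25}$$

**Lemma 1.** *Let $g$ be a dip, and let $\gamma\in(0,1)$ satisfy $\gamma u\ge es$. For every estimator $\hat f$ and every $\epsilon'\ge\epsilon$,*

$$R_n(\hat f,\epsilon')\ge u\,\kappa(\gamma,1)\left\{(1-\gamma)p-\frac{e^\lambda N(3b)}{\gamma^2N(\rho)}\,\frac{R_n(\hat f,\epsilon)}{uL}-n(\epsilon'-\epsilon)\right\}. \tag{26}$$

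*Proof.* Mark each grid point independently with probability $p_0=\gamma/N(3b)$, and let $\omega$ be the marked set. Take the signal $f^\omega=f^Z$, where $Z$ consists of the marked points with no other marked point within distance $2b$. Write $P_\omega$ for the law of the data given $\omega$, and $\Pr$ for the joint law.

Let $A_j$ be the event that no point within distance $3b$ of $x_j$ is marked, and let $B_j=\{\hat f_j>\gamma u\}$. Then $\Pr(A_j)\ge1-\gamma$. On $A_j$, the signal equals $u$ within distance $2b$ of $x_j$.

Take $\omega\in A_j$ and $z$ with $|x_z-x_j|\le\rho$. Marking $z$ adds one dip centered at $x_z$ and changes nothing else. The new signal equals $\epsilon$ at $x_j$. Under $P_\omega$, the variable $\log(dP_\omega/dP_{\omega\cup\{z\}})$ is distributed as the sum in (25). Therefore

$$P_\omega(B_j)\le1-p+e^\lambda P_{\omega\cup\{z\}}(B_j).$$

The map $(\omega,z)\mapsto\omega\cup\{z\}$ is injective on these pairs. The prior probability of $\omega\cup\{z\}$ is at least $p_0$ times that of $\omega$. On $B_j$ we have $\kappa(\hat f_j,\epsilon)\ge\gamma u\{\log(\gamma u/\epsilon)-1\}\ge\gamma uL$. Averaging over $z$ and integrating over $\omega\in A_j$ thus gives

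$$\Pr(A_j\cap B_j^c)\ge(1-\gamma)p-\frac{e^\lambda}{p_0N(\rho)}\,\frac{E\kappa(\hat f_j,f_j^\omega)}{\gamma uL}.$$

Now add $\epsilon'-\epsilon$ to every signal. The new signals lie in $\mathcal F(\epsilon')$, and the joint law changes by at most $n(\epsilon'-\epsilon)$ in total variation. On $A_j\cap B_j^c$, the loss at $j$ is at least $\kappa(\gamma u,u)=u\kappa(\gamma,1)$. Averaging over $j$ proves (26). ∎

*Proofs of (12) and Theorem 2.* Let $\epsilon>0$ and fix $\delta,\gamma\in(0,1)$. Put

$$u=(1-\delta)t,\qquad h=(u/D)^{1/\beta},\qquad J=n\Psi(u),\qquad \rho=hJ^{-2/d},\qquad b=2h.$$

By Appendix A, $J\asymp nuh^d\to\infty$, $J\le(1-\delta)\ell$ and $\gamma u\ge es$. Define

$$g(x)=\min\{u,\ \epsilon+D(|x|-\rho)_+^\beta\}.$$

This is a dip, because each $f^Z$ is the minimum of $u$ and translates of $g$, and a minimum preserves the Hölder constant. By (19),

$$N(3b)/N(\rho)\le CJ^2,\qquad uN(2\rho)\le u+O(1/J). \tag{27}$$

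Take $\lambda=(1+\delta)J\le(1-\delta^2)\ell$. We claim that $p\ge e^{-u}-o(1)$.

By (27), the $Y_i$ with $|x_i|\le2\rho$ all vanish with probability $e^{-u}-o(1)$. Their contribution to (25) is then nonpositive. Let $X$ be the sum of the remaining terms, which is independent of this event.

For $v<u$, let $\Gamma(v)=\#\{i:|x_i|>2\rho,\ g_i\le v\}$. Every point counted satisfies

$$0<|x_i|\le\min\{2(v/D)^{1/\beta},\ \rho+(v/D)^{1/\beta}\}.$$

The first bound gives $\Gamma(v)\le Cnv^q$. Since $\rho/h\to0$ and $mh\to\infty$, the second gives $\Gamma(v)\le\{1+o(1)\}nG(v)$ uniformly on $[\eta u,u)$, for each fixed $\eta>0$. Consequently

$$EX=\int_0^u\Big(\frac uv-1\Big)\Gamma(v)\,dv\le\{1+C\eta^q+o(1)\}J,$$

$$\operatorname{var}X=u\int_0^u\frac{2\log(u/v)}v\,\Gamma(v)\,dv\le CJ.$$

For small $\eta$, Chebyshev's inequality gives $\Pr(X\le\lambda)\to1$. This proves the claim.

Suppose now that $R_n(\hat f,\epsilon)\le tL^{o(1)}$ and $n(\epsilon'-\epsilon)\to0$. The middle term in (26) is $O(\ell^2L^{-\delta^2+o(1)})=o(1)$. Hence

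$$R_n(\hat f,\epsilon')\ge\{(1-\delta)(1-\gamma)\kappa(\gamma,1)-o(1)\}\,te^{-t}.$$

Since $\kappa(0,1)=1$, letting $\delta,\gamma\to0$ proves Theorem 2.

Taking $\epsilon'=\epsilon$ proves (12), because estimators with $R_n(\hat f,\epsilon)>t$ need no argument. Finally, $R_n(0)\ge R_n(\epsilon)$ for a positive $\epsilon$ so small that $t=1$. This gives (12) for the zero floor. ∎

## D Proof of Theorem 3

Put $r=\min\{1,(\ell/n)^{1/(1+q)}\}$. We must show that $R_n(\epsilon)\asymp r$.

For nonnegative vectors write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Operations on vectors are coordinatewise. The following lemma uses the classical maximal–determinant construction of an Auerbach basis.

**Lemma 2.** *Let $V$ be a subspace of a Euclidean coordinate space, with $\dim V\le k$, and let $V_+$ be its set of nonnegative vectors. For $P\in V_+$ and $x\ge1$, let $B(P,x)=\{Q\in V_+:H^2(P,Q)\le x\}$.*

*(i) The coordinatewise infimum $\underline P$ of $B(P,x)$ satisfies $H^2(\underline P,P)\le9k^3x$.*

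*(ii) A subset of $B(P,x)$ whose points are pairwise more than $1$ apart in $H$ has at most $C_kx^k$ elements.*

*Proof.* The set $B(P,x)-P$ is compact. Choose from it a basis $Q^1-P,\ldots,Q^{k'}-P$ of its span with maximal absolute determinant. By Cramer's rule, each $Q\in B(P,x)$ can be written as $P+\sum_ic_i(Q^i-P)$ with $|c_i|\le1$.

Put $\xi=\max_i|\sqrt{Q^i}-\sqrt P|$. Then $\|\xi\|_2^2\le kx$ and $|Q-P|\le k\xi(2\sqrt P+\xi)$. We use the inequality

$$|\sqrt a-\sqrt{a'}|\le\min\{|a-a'|/\sqrt a,\ |a-a'|^{1/2}\}. \tag{28}$$

Apply its first bound where $\xi<\sqrt P$ and its second elsewhere. This gives $|\sqrt Q-\sqrt P|\le3k\xi$, and (i) follows.

Suppose the coefficients of $Q$ and $Q'$ differ by at most $\delta\le1$. Then

$$|Q-Q'|\le\delta k\xi(2\sqrt P+\xi)\le\delta k\xi(2\sqrt Q+7k\xi).$$

Apply (28) according to whether $k\xi<\sqrt Q$. This gives $H^2(Q,Q')\le81\delta k^3x$. Covering $[-1,1]^{k'}$ by cubes of side $\delta=1/(81k^3x)$ proves (ii). ∎

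*Proof of the upper bound in (14).* If $\ell\ge n$, use $\hat f=y$, whose risk is at most $1$ by (16).

Otherwise, divide the grid into rectangular blocks whose sides contain between $\lfloor mr^{1/\beta}\rfloor$ and twice that many points. Each block has $\asymp nr^q=\ell/r$ points. It suffices to achieve $E\sum_j\kappa(\hat f_j,f_j)\le C\ell$ on each block.

Fix a block, and let $V$ consist of the polynomials of degree less than $\beta$ restricted to it. By Taylor's theorem, there is $P\in V_+$ with

$$f\le P\le f+C_1r.$$

Thus $H^2(f,P)\le C\ell$. Let $\mathcal N$ be a maximal subset of $V_+$ whose points are pairwise more than $1$ apart. Choose $Q_0\in\mathcal N$ with $H(P,Q_0)\le1$.

We first estimate $P$ by pairwise tests, following the T–estimator construction of Birgé (2006, 2007). The bounded test function below also appears in Baraud, Birgé & Sart (2017). For $Q,Q'\in\mathcal N$ put

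$$\sigma=\frac{\sqrt Q+\sqrt{Q'}}2,\qquad \phi=\frac{\sqrt{Q'}-\sqrt Q}{2\sigma},\qquad T(Q,Q')=\sum_j\phi_j(y_j-\sigma_j^2),$$

with $0/0=0$. Then $|\phi|\le1$ and $T(Q',Q)=-T(Q,Q')$.

Suppose $H:=H(Q,Q')\ge20H(f,Q)$. The vector $\zeta=\sqrt f-\sigma$ has norm at most $0.55H$, so

$$ET=\sum_j(\sqrt{Q'_j}-\sqrt{Q_j})\zeta_j+\sum_j\phi_j\zeta_j^2\le-\frac{H^2}2+\frac{H^2}{20}+(0.55H)^2\le-\frac{H^2}8,$$

$$\sum_j\phi_j^2f_j\le H^2/2+2\|\zeta\|_2^2\le2H^2.$$

For $0<\lambda\le1$, we have $\log Ee^{\lambda T}\le\lambda ET+\lambda^2\sum_j\phi_j^2f_j$. Taking $\lambda=1/32$ gives

$$\Pr\{T(Q,Q')\ge0\}\le e^{-H^2/512}. \tag{29}$$

Let $\Lambda(Q)=\sup\{H(Q,Q'):Q'\in\mathcal N,\ T(Q,Q')\ge0\}$. By (29) and Lemma 2(ii), for $x\ge C\ell$,

$$\Pr\{\Lambda^2(Q_0)>x\}\le\sum_{i\ge0}C(2^{i+1}x)^ke^{-2^ix/512}\le Ce^{-cx}.$$

Antisymmetry of $T$ gives $H(Q,Q_0)\le\max\{\Lambda(Q),\Lambda(Q_0)\}$. Hence, almost surely, only finitely many $Q$ have $\Lambda(Q)\le\Lambda(Q_0)$. A minimizer $\hat P$ of $\Lambda$ therefore exists, and $H(\hat P,Q_0)\le\Lambda(Q_0)$. It follows that $U=H^2(\hat P,P)$ satisfies

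$$\Pr(U>x)\le Ce^{-cx}\qquad(x\ge C\ell). \tag{30}$$

For a large constant $A$, let $\underline P$ be the coordinatewise infimum of $B(\hat P,A\ell)$. Our estimate on the block is

$$\hat f=(\underline P-C_1r)_+.$$

By Lemma 2(i) and the triangle inequality, $H(\hat f,f)\le C\sqrt{A\ell}+\sqrt U$.

If $U\le A\ell$, then $P\in B(\hat P,A\ell)$, and so $\hat f\le f$. By (16), $\sum_j\kappa(\hat f_j,f_j)\le4H^2(\hat f,f)\le CA\ell$.

If $U>A\ell$, then $H^2(\hat f,f)\le CU$. For $a\le4b$, (16) gives $\kappa(a,b)\le9(\sqrt a-\sqrt b)^2$. For $a>4b\ge4\epsilon$, we have $\kappa(a,b)\le a^2+a\log(1/\epsilon)$ and $a\le4(\sqrt a-\sqrt b)^2$. Since $\log(1/\epsilon)\le CL$, the loss on the block is at most $CLU^2$. By (30),

$$L\,E(U^2I\{U>A\ell\})\le Ce^{\ell-cA\ell/2},$$

which is bounded when $A$ is large enough. This proves the upper bound.

*Proof of the lower bound in (14).* For a small constant $c_0\in(0,1)$, put

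$$u=c_0r,\qquad h=r^{1/\beta}/8,\qquad J=nr^{1+q}=\min(n,\ell),\qquad \rho=hJ^{-2/d},\qquad b=2h.$$

Let $\nu=\lceil\beta\rceil+1$ and $\chi(v)=1-(1-v_+^\nu)_+^\nu$. This function has $\lceil\beta\rceil$ continuous derivatives. It equals $0$ for $v\le0$, equals $1$ for $v\ge1$, and is at least $v^\nu$ on $[0,1]$. Define

$$g(x)=\epsilon+(u-\epsilon)\,\chi\{(|x|^2-\rho^2)/h^2\}.$$

The derivatives of any $f^Z$ of order $l\le\lceil\beta\rceil$ are bounded by $Cuh^{-l}$. Its Hölder constant is therefore at most $Cuh^{-\beta}\le Cc_0$, and $g$ is a dip when $c_0$ is small. The bounds (27) hold again.

For $2\rho<|x|\le2h$ we have $g(x)\ge u\{|x|/(2h)\}^{2\nu}$. By (19),

$$E\sum_{|x_i|>2\rho}Y_i\log(u/g_i)\le2\nu u\int_0^{2h}\frac{N(v)-1}v\,dv\le Cc_0\ell.$$

Take $\lambda=\ell/2$ and decrease $c_0$ if necessary. Markov's inequality and (27) give $p\ge e^{-1}/2-o(1)$.

Apply Lemma 1 with $\gamma=1/2$ and $\epsilon'=\epsilon$. If $R_n(\hat f,\epsilon)\le r$, the middle term in (26) is $O(\ell^2L^{-1/2})=o(1)$, and so $R_n(\hat f,\epsilon)\ge cr$. ∎

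## E Proof of Theorem 4

The first quantity in (15) is at most the second. We bound the second from above and the first from below.

We may assume $L^q\le n$. Otherwise the upper bound follows by taking $h<1/m$, which gives $\hat f_h=y$, and the lower bound follows by raising $\epsilon$ until $L^q=n$. Put

$$a=(nL)^{-1/(1+q)},\qquad h_0=a^{1/\beta},\qquad r=aL=\frac1{nh_0^d}=sL^{d/(\beta+d)}\le1.$$

Then $a\le s$ and $\log(a/\epsilon)\sim L$. Also $na\ge n^{1-1/q}\ge1$, because $q\ge1$.

*Proof of the upper bound in (15).* With $h=h_0$, the bias is at most $Da$ in absolute value and every weight is at most $Cr$. If $f_j>a$, then (16) bounds the risk at $j$ by $C(a+r)$. If $f_j\le a$, then (17) with $b'=a$ bounds it by $C(a+r)+(1+D)aL$. Both bounds are $O(r)$.

*Proof of the lower bound in (15).* Let $j_1\in\{0,\ldots,m-1\}$ be the first coordinate of $j$, and let $b=\lceil mh_0\rceil\le2mh_0$. Define

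$$S=\{j:j_1\le m/2\},\qquad Z=\{j\in S:\lfloor j_1/b\rfloor\text{ is even}\},$$

$$f(x)=\epsilon+\min\Big\{r,\ D\min_{z\in Z}|x-x_z|^\beta\Big\}.$$

Then $f\in\mathcal F(\epsilon)$ and $f\le2r$. This signal has narrow stripes on one half of the torus and is of order $r$ in the middle of the other half.

Consider large bandwidths first. The stripes have width of order $h_0$. Hence there is a constant $C_2$ such that, for $h\ge C_2h_0$ and $i\in S$, at least a fixed fraction of the grid points within distance $h/2$ of $x_i$ belong to $Z$. Since $K(1/2)>0$ and $N(h)\le CN(h/2)$, it follows that

$$\Sigma_h:=\sum_{j\in Z}\hat f_{h,j}\ge cY\quad\text{for all }h\ge C_2h_0,\qquad Y:=\sum_{i\in S}y_i.$$

A fixed fraction of $S$ lies at distance at least $h_0/4$ from $Z$, so $EY\ge cna\ge c$. By the Paley–Zygmund inequality, the event $E_1=\{Y\ge EY/2\}$ has probability at least $c$. On $E_1$, Jensen's inequality gives, for all $h\ge C_2h_0$,

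$$\Delta_{\rm KL}(\hat f_h,f)\ge\frac{\Sigma_h}n\Big(\log\frac{\Sigma_h}{n\epsilon}-1\Big)\ge caL=cr.$$

For small bandwidths, let $S'=\{j:5m/8\le j_1\le7m/8\}$, on which $f_j\ge cr$. Each $j\in S'$ has no counts within distance $C_2h_0$ with probability at least $\exp\{-2rN(C_2h_0)\}\ge c$. The fraction of such points in $S'$ lies in $[0,1]$ and has mean at least $c$. It is therefore at least $c/2$ on an event $E_2$ of probability at least $c/2$.

At these points $\hat f_{h,j}=0$ for every $h<C_2h_0$. Thus on $E_2$ we have $\Delta_{\rm KL}(\hat f_h,f)\ge cr$ for all $h<C_2h_0$.

Since $h_0\to0$, the events $E_1$ and $E_2$ depend on disjoint sets of counts and are independent. Hence $E\inf_h\Delta_{\rm KL}(\hat f_h,f)\ge cr$. ∎
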